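\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uf}{\operatorname{unfold}}
\newcommand{\bc}{\operatorname{bcirc}}
\newcommand{\Ran}{\operatorname{Range}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}


\begin{document}

\title[A short proof of the linear convergence of TKGK]
{A short proof of linear convergence for Gearhart-Koshy accelerated
Kaczmarz methods on consistent tensor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

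\begin{abstract}
Generalized Gearhart-Koshy acceleration follows each Kaczmarz sweep by an
exact search in an affine subspace built from recent iterates. For consistent
tensor linear systems, Wang, Sun, Han and Xie proved that the resulting method
converges linearly, with a factor no larger than that of the plain method, and
they gave a condition under which the factor is strictly smaller. We present a
short, self-contained proof of their theorem, for every initial tensor,
truncation parameter and sequence of permutations. One orthogonality relation
shows that the squared error decreases by the squared length of the step. The
arithmetic-geometric mean inequality then shows that the step is at least as
long as the residual of the sweep. The proof needs no rank or affine
independence argument, and it inverts no Gram matrix.
\end{abstract}

\maketitle

\section{Introduction}

Images and videos are naturally stored as third-order tensors, and the
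$t$-product $\ast$ of Kilmer and Martin \cite{KM} allows linear problems for
such data to be written in matrix-like form. This paper concerns the system
\begin{equation}\label{system}
\cA\ast\cX=\cB,\qquad \cA\in\R^{m\times\ell\times n},\quad
\cB\in\R^{m\times p\times n},
\end{equation}
which is assumed to be consistent throughout. Nothing is assumed about the
shape or the rank of $\cA$.

The tensor Kaczmarz (TK) method solves \eqref{system} by sweeping through the
horizontal slices of $\cA$ and projecting onto one slice equation at a time.
Recently, Wang, Sun, Han and Xie \cite{WSHX} combined it with Rieger's
generalized Gearhart-Koshy acceleration \cite{Rieger}. Their main result
\cite[Theorem 3.5]{WSHX} gives a convergence factor for the accelerated method,
called TKGK, and compares it with the factor of TK. Our aim is to prove this
theorem more simply.

\subsection{Our contribution}
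We prove the whole of \cite[Theorem 3.5]{WSHX}, together with the facts that
the iteration is well defined and that the factor is less than one; see
Theorem~\ref{main}. The proof uses only elementary linear algebra and makes two
simplifications.

\begin{itemize}
\item[1.] The earlier proofs first show by induction that the search
directions are linearly independent, and then solve a Gram system for the step.
Both stages can be omitted. The Gram system is a normal equation, so it is
solvable and determines the step whatever its rank. Its rows state that the step
is orthogonal to the stored directions and has a prescribed inner product with
the new one, and this fixes the length of the step.

\item[2.] The convergence factor, its comparison with TK, and the condition for
strict improvement all follow from one line:
\begin{equation}\label{chain}
\|h\|=\frac{\gamma}{\|u\|}\ \ge\ \frac{\gamma}{\|d\|}\ \ge\ \|r\|,
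\qquad\text{where}\quad \gamma=\frac{\|r\|^2+\|d\|^2}{2}.
\end{equation}
Here the current iterate is not a solution, $h$ is the accelerated step, $d$ and
$r$ are the displacement and the residual of the sweep, and $u$ is the part of
$d$ orthogonal to the stored directions. TKGK lowers the squared error by
$\|h\|^2$, whereas TK lowers it by $\|r\|^2$.
\end{itemize}

\subsection{Related work}
The Kaczmarz method \cite{Kaczmarz} was carried over to the $t$-product by Ma
and Molitor \cite{MM}. The line search is due to Gearhart and Koshy \cite{GK}
for linear subspaces and to Tam \cite{Tam} for affine subspaces. Rieger
\cite{Rieger} enlarged the search space by including earlier iterates. Hegland
and Rieger \cite{HR} treated the block version with a fixed order and unlimited
memory, and identified it as a Krylov subspace method.

Our proof takes several ingredients from these works. The Pythagorean identity
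for a sweep and the resulting formula for $\gamma$ are in
\cite[Lemma 1]{Rieger}. The strict contractivity of a sweep is classical, and
our argument for it is essentially that of \cite[Theorem 4 and Lemma 10]{HR};
see \cite{HX} for reshuffled sweeps. The orthogonality of the error to the
stored directions is used in \cite{Rieger,HR,WSHX}. The vector $u$ appears in
the Gram-Schmidt implementations of \cite[Section 5]{HR} and
\cite[Section 4]{WSHX}. For the line search, the decrease $\gamma^2/\|d\|^2$ is
computed in \cite[Theorem 4]{Rieger}, where it is set against the decrease
$\|r\|^2$ of the plain sweep. Rieger also observed that error estimates for the
plain method pass to the accelerated one, because the search space contains the
result of the sweep \cite[Remark 3]{Rieger}. Finally, we regard the accelerated
step as a projection defined by linear equations that the solution is known to
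satisfy. Pang \cite{Pang} built acceleration schemes on this viewpoint.

Thus the theorem and these ingredients are known. What we add is a shorter
route from the ingredients to the theorem. Section~\ref{sec:compare} lists the
steps that it removes.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation and describes one sweep of TK.
Section~\ref{sec:TKGK} recalls TKGK, states the convergence theorem, and
compares our proof with the earlier ones. Section~\ref{sec:conclusion} contains
closing remarks. The two proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
For a matrix $M$, we write $M^\top$, $M^\dagger$, $\Ran(M)$ and $\|M\|_2$ for
its transpose, Moore-Penrose inverse, column space and spectral norm. We
identify a tensor $\cX\in\R^{\ell\times p\times n}$ with the vector
$x\in\R^{\ell pn}$ of its entries. The symbols $\langle\cdot,\cdot\rangle$ and
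$\|\cdot\|$ denote the entrywise inner product and its norm, so that
$\|x\|=\|\cX\|_F$.

\subsection{Tensor basics}
Let $\cC$ be a tensor with frontal slices $C_1,\dots,C_n$. The matrix
$\uf(\cC)$ stacks these slices vertically, and $\bc(\cC)$ is the block
circulant matrix with first block column $\uf(\cC)$. The $t$-product, the
pseudoinverse and the identity tensor are defined by
\[
\uf(\cC\ast\cX)=\bc(\cC)\uf(\cX),\qquad
\bc(\cC^\dagger)=\bc(\cC)^\dagger,\qquad \bc(\cI)=I.
\]
A product of block circulant matrices is block circulant, so
$\bc(\cC\ast\cD)=\bc(\cC)\bc(\cD)$. The map $\cX\mapsto\cC\ast\cX$ applies
$\bc(\cC)$ to each column of $\uf(\cX)$. Hence its operator norm is
$\|\bc(\cC)\|_2$, and $\cX\mapsto\cC^\dagger\ast\cC\ast\cX$ is the orthogonal
projector onto $\{\cX:\cC\ast\cX=0\}^\perp$.

Let $\cA_{i::}$ be the $i$th horizontal slice of $\cA$, and define
\[
W:=\{\cX:\cA\ast\cX=0\}^\perp,\qquad
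Q\cX:=\cA^\dagger\ast\cA\ast\cX,\qquad
Q_i\cX:=\cA_{i::}^\dagger\ast\cA_{i::}\ast\cX .
\]
Then $Q$ and the $Q_i$ are orthogonal projectors, and $\Ran(Q)=W$. Since
$(\cA\ast\cX)_{i::}=\cA_{i::}\ast\cX$, we have
\begin{equation}\label{kernels}
\bigcap_{i=1}^m\ker Q_i=W^\perp,\qquad \Ran(Q_i)\subseteq W .
\end{equation}
Given an initial tensor $\cX^0$, set
\[
\cX^0_*:=\cA^\dagger\ast\cB+(\cI-\cA^\dagger\ast\cA)\ast\cX^0,
\]
and write $x_*$ for the corresponding vector. If $z$ is any solution of
\eqref{system}, then $x_*=z+(I-Q)(x^0-z)$. Therefore $x_*$ is a solution and
$x^0-x_*\in W$.

\subsection{The tensor Kaczmarz method}
The projection onto the $i$th slice equation is
\[
\cP_i(\cX):=\cX-\cA_{i::}^\dagger\ast(\cA_{i::}\ast\cX-\cB_{i::}).
\]
Because $x_*$ is a solution, this can be written as
\begin{equation}\label{Pi}
\cP_i(x)=x-Q_i(x-x_*).
\end{equation}
For a permutation $\pi$ of $\{1,\dots,m\}$, a \emph{sweep} is the map
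$\cP_\pi:=\cP_{\pi(m)}\circ\cdots\circ\cP_{\pi(1)}$. Its \emph{residual}
$r_\pi(x)$ stacks the $m$ corrections subtracted during the sweep from $x$, so
$\|r_\pi(x)\|^2$ is the sum of their squared norms. The TK method is the
iteration $x^{k+1}=\cP_{\pi_k}(x^k)$. We allow any sequence of permutations
$\pi_k$, which covers every realization of the incremental, shuffle-once and
random reshuffling strategies.

As in \cite{WSHX}, let
\[
\cT_\pi:=(\cI-\cA_{\pi(m)::}^\dagger\ast\cA_{\pi(m)::})\ast\cdots\ast
(\cI-\cA_{\pi(1)::}^\dagger\ast\cA_{\pi(1)::})
\]
and $\rho_\pi:=\|\bc(\cT_\pi\ast\cA^\dagger\ast\cA)\|_2^2$. Multiplication by
$\cT_\pi$ is the operator $T_\pi:=(I-Q_{\pi(m)})\cdots(I-Q_{\pi(1)})$, so
\begin{equation}\label{rho}
\rho_\pi=\|T_\pi Q\|_2^2=\max\{\|T_\pi w\|^2: w\in W,\ \|w\|\le1\}.
\end{equation}
The following lemma is all that we need to know about TK.

\begin{lemma}\label{sweep}
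Let \eqref{system} be consistent and let $\pi$ be a permutation. Then
$\rho_\pi<1$. If $x-x_*\in W$, then $\cP_\pi(x)-x_*\in W$ and
\[
\|x-x_*\|^2-\|r_\pi(x)\|^2=\|\cP_\pi(x)-x_*\|^2\le\rho_\pi\|x-x_*\|^2 .
\]
\end{lemma}

\section{Tensor Kaczmarz with generalized Gearhart-Koshy acceleration}
\label{sec:TKGK}

Fix a truncation parameter $\tau\in\{1,2,\dots\}\cup\{\infty\}$, and let
$j_k:=\max\{k-\tau+1,0\}$. At iteration $k$, define
\begin{gather*}
d^k:=\cP_{\pi_k}(x^k)-x^k,\qquad r^k:=r_{\pi_k}(x^k),\qquad
\gamma_k:=\tfrac12\bigl(\|r^k\|^2+\|d^k\|^2\bigr),\\
V_k:=[\,x^{j_k}-x^k,\ \dots,\ x^{k-1}-x^k\,],\qquad M_k:=[\,V_k,\ d^k\,].
\end{gather*}
If $j_k=k$, then $V_k$ has no columns and $V_kV_k^\dagger:=0$.
Algorithm~\ref{alg} is \cite[Algorithm 2]{WSHX} in this notation. We do not
presuppose that \eqref{gram} is solvable, or that its solution minimizes the
error. Both facts come out of the proof.

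\begin{algorithm}[htpb]
\caption{The TKGK method}\label{alg}
\begin{flushleft}
\textbf{Input:} $\cA$, $\cB$, $\cX^0$ and $\tau$. For $k=0,1,2,\dots$ do the
following.
\end{flushleft}
\begin{enumerate}
\item[1:] Choose a permutation $\pi_k$, and compute $d^k$ and $\gamma_k$ by one
sweep from $x^k$.
\item[2:] If $d^k=0$, stop and return $x^k$.
\item[3:] Find a solution $s^k$ of
\begin{equation}\label{gram}
M_k^\top M_k\,s^k=(0,\dots,0,\gamma_k)^\top .
\end{equation}
\item[4:] Set $h^k=M_ks^k$ and $x^{k+1}=x^k+h^k$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}
The convergence factor in \cite{WSHX} is expressed through the quantities
\begin{equation}\label{betazeta}
\beta_k:=\left(1-\frac{\|V_kV_k^\dagger d^k\|^2}{\|d^k\|^2}\right)^{-1},
\qquad
\zeta_k:=\frac{\langle x^k-x_*,\,-d^k\rangle}{\|x^k-x_*\|\,\|d^k\|}.
\end{equation}
The next result is \cite[Theorem 3.5]{WSHX}. Its error bound is stated there as
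an inequality, and we record it as an identity.

\begin{theorem}\label{main}
Let \eqref{system} be consistent, and run Algorithm~\ref{alg} with any initial
tensor $\cX^0$, any truncation parameter and any permutations $\pi_k$. Each
iterate $\cX^k$ satisfies the following.
\begin{enumerate}
\item[(i)] If $\cA\ast\cX^k=\cB$, then $\cX^k=\cX^0_*$ and the algorithm stops.
\item[(ii)] Otherwise $\cX^{k+1}$, $\beta_k$ and $\zeta_k$ are well defined,
and
\[
\|\cX^{k+1}-\cX^0_*\|_F^2=(1-\beta_k\zeta_k^2)\,\|\cX^k-\cX^0_*\|_F^2,
\qquad 1-\beta_k\zeta_k^2\le\rho_{\pi_k}<1 .
\]
If in addition
$\|r_{\pi_k}(\cX^k)\|_F^2\ne\|\cX^k-\cP_{\pi_k}(\cX^k)\|_F^2$, then
$1-\beta_k\zeta_k^2<\rho_{\pi_k}$.
\end{enumerate}
\end{theorem}

The first two remarks recover the consequences drawn in
\cite[Remarks 3.6 and 3.7]{WSHX}.

\begin{remark}
There are finitely many permutations, so $\rho:=\max_\pi\rho_\pi<1$ and
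\[
\|\cX^k-\cX^0_*\|_F^2\le\rho^k\,\|\cX^0-\cX^0_*\|_F^2 .
\]
If $\cX^0\in W$, for example if $\cX^0=0$, then $\cX^0_*=\cA^\dagger\ast\cB$ is
the least-norm solution.
\end{remark}

\begin{remark}
Deleting columns of $V_k$ cannot increase $\|V_kV_k^\dagger d^k\|$, and it
leaves $\zeta_k$ unchanged. Hence, for given iterates, using more of them can
only decrease the factor $1-\beta_k\zeta_k^2$.
\end{remark}

The last remark shows that the full column rank of $M_k$, from which the earlier
proofs start, can be deduced afterwards.

\begin{remark}\label{rank}
Suppose that $\cX^k$ is not a solution. By \eqref{gram}, each step $h^t$ with
$t\le k$ is orthogonal to $\Ran(V_t)$, and it is nonzero because
$\langle d^t,h^t\rangle=\gamma_t>0$. For $j_k\le i<t\le k$ we have
$h^i=x^{i+1}-x^i\in\Ran(V_t)$. Thus $h^{j_k},\dots,h^k$ are $k-j_k+1$ nonzero,
pairwise orthogonal vectors in $\Ran(M_k)$. So $M_k$ has full column rank and
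$s^k$ is unique.
\end{remark}

\subsection{Comparison with the earlier proofs}\label{sec:compare}
Besides the contractivity of a sweep, the proof in \cite{WSHX} uses four
auxiliary arguments:
\begin{enumerate}
\item[(a)] a characterization of solutions, followed by a backward induction
showing that no predecessor of a non-solution is a solution
\cite[Lemma 3.1]{WSHX};
\item[(b)] an induction on the rank of $M_k$ \cite[Lemma 3.2]{WSHX};
\item[(c)] a block elimination in \eqref{gram}, using $(V_k^\top V_k)^{-1}$;
\item[(d)] an identity of degree four in the vectors, proved as a separate
lemma, to compare $1-\zeta_k^2$ with $\rho_{\pi_k}$.
\end{enumerate}
Our proof has no counterpart of (a) or (b), and \eqref{chain} replaces (c)
and (d).

For matrices and a fixed order, one can also assemble a proof of linear
convergence from \cite[Remark 3, Theorems 7 and 10]{Rieger} and
\cite[Lemma 10]{HR}. That route carries affine independence through the
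induction, and evaluates the decrease of the error by Cramer's rule as a
quotient of Gram determinants. The proof of \cite[Theorem 12]{HR} is closer to
ours in that it avoids determinants. However, it concerns the Gram-Schmidt form
of the method with $\tau=\infty$ and a fixed order, and it carries an
orthonormal Krylov basis through the induction. Our induction carries only the
orthogonality of the error to $W^\perp$ and to the columns of $V_k$.

\section{Concluding remarks}\label{sec:conclusion}
We have derived the convergence theorem for TKGK from Pythagoras' theorem and
the arithmetic-geometric mean inequality, with compactness giving
$\rho_\pi<1$. The tensor structure enters only through \eqref{kernels},
\eqref{Pi} and \eqref{rho}. The same proof therefore applies to block Kaczmarz
sweeps for consistent matrix systems.

Like the original theorem, Theorem~\ref{main} compares convergence factors. It
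does not say that the $k$th iterate of TKGK is more accurate than the $k$th
iterate of TK, and this can fail already for $\tau=1$; see \cite{BDHP}.
Consistency is needed for \eqref{Pi}, so inconsistent systems would require a
different argument.

\section{Appendix. Proof of the main results}

\subsection{Proof of Lemma~\ref{sweep}}

\begin{proof}
Put $w_0:=x-x_*\in W$ and $w_i:=w_{i-1}-Q_{\pi(i)}w_{i-1}$. By \eqref{Pi},
$w_i$ is the error after $i$ projections, and the $i$th correction is
$Q_{\pi(i)}w_{i-1}$, which lies in $W$. Hence
$\cP_\pi(x)-x_*=w_m=T_\pi w_0\in W$. Summing the identities
\[
\|w_{i-1}\|^2-\|Q_{\pi(i)}w_{i-1}\|^2=\|w_i\|^2
\]
gives the stated equality, and \eqref{rho} gives the inequality.

If $\|w_m\|=\|w_0\|$, then every correction vanishes. In that case
$w_0=\dots=w_m$ lies in every $\ker Q_i$, so $w_0\in W\cap W^\perp=\{0\}$ by
\eqref{kernels}. Thus $T_\pi$ strictly shortens every nonzero vector of $W$.
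The maximum in \eqref{rho} is attained by compactness, so $\rho_\pi<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
Let $e^k:=x^k-x_*$. We prove the theorem by induction on $k$, together with
\begin{equation}\label{inv}
e^0,\dots,e^k\in W\qquad\text{and}\qquad V_k^\top e^k=0 .
\end{equation}
This holds for $k=0$, since $V_0$ has no columns. Assume it for $k$, and omit
the index $k$ from $e,d,r,h,V,M,\gamma,\beta,\zeta$ and $\pi$.

If $\cA\ast\cX^k=\cB$, then $e\in W\cap W^\perp=\{0\}$. So $x^k=x_*$ and $d=0$,
which proves (i). Otherwise $e\ne0$, and Lemma~\ref{sweep} gives $d\in W$ and
\begin{equation}\label{tk}
\|e\|^2-\|r\|^2=\|e+d\|^2\le\rho_\pi\|e\|^2<\|e\|^2 .
\end{equation}
In particular $d\neq0$ and $\gamma>0$. Expanding $\|e+d\|^2$ shows that
$\gamma=-\langle d,e\rangle$.

\smallskip
\emph{The step is a projection.}
Since $V^\top e=0$, the right-hand side of \eqref{gram} equals $-M^\top e$. So
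\eqref{gram} is a normal equation: it is solvable, and for every solution $s$,
the step $h=Ms$ is the orthogonal projection of $-e$ onto $\Ran(M)$. Hence
$e^{k+1}=e+h$ is orthogonal to $\Ran(M)$, and
\begin{equation}\label{pyth}
\|e^{k+1}\|^2=\|e\|^2-\|h\|^2 .
\end{equation}
The space $\Ran(M)$ lies in $W$. It also contains every column $(x^i-x^k)-h$ of
$V_{k+1}$, because $j_k\le j_{k+1}\le i\le k$. This gives \eqref{inv} for
$k+1$.

\smallskip
\emph{The length of the step.}
Let $u:=d-VV^\dagger d$, so that $\Ran(M)$ is the orthogonal sum of $\Ran(V)$
and $\operatorname{span}\{u\}$. The rows of \eqref{gram} read $V^\top h=0$ and
$\langle d,h\rangle=\gamma$. By the first, $h$ is a multiple of $u$. By the
second, $0<\gamma=\langle u,h\rangle=\|u\|\,\|h\|$. Therefore $u\ne0$ and
\[
\|h\|=\frac{\gamma}{\|u\|}\ \ge\ \frac{\gamma}{\|d\|}
=\frac{\|r\|^2+\|d\|^2}{2\|d\|}\ \ge\ \|r\|,
\]
where the last inequality is strict if $\|r\|\ne\|d\|$.

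The definitions \eqref{betazeta} now read $\beta=\|d\|^2/\|u\|^2$ and
$\zeta=\gamma/(\|e\|\,\|d\|)$, so $\beta\zeta^2\|e\|^2=\|h\|^2$. Combining this
with \eqref{pyth} and \eqref{tk}, we obtain
\[
(1-\beta\zeta^2)\|e\|^2=\|e^{k+1}\|^2\le\|e\|^2-\|r\|^2\le\rho_\pi\|e\|^2,
\]
and the first inequality is strict if $\|r\|\ne\|d\|$. This proves (ii).
\end{proof}

\end{document}
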